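# Systems of Mixed Equilibrium Problems for Quasi-Nonexpansive Mappings in Banach Spaces: Analytic Norms and the Even Exponents of $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wangkeeree and Boonman proved that, in a Hilbert space, a Mann-type scheme converges weakly to a common solution of a system of mixed equilibrium problems and two demiclosed quasi-nonexpansive fixed-point problems, whenever one exists. We first extend their theorem to uniformly convex Banach spaces with a certain segment property, for monotone bifunctions whose regularized problems are solvable. This property follows from Opial's condition. It also holds for every uniformly analytic norm, and hence in $L^4,L^6,\dots$. Next, for $1<p<\infty$ and a measure $\mu$ with an atomless part, we show that the theorem is true in $L^p(\mu;Y)$ exactly when $\|\cdot\|_Y^p$ is a polynomial on every line. In particular, it is true in $L^p[0,1]$ if and only if $p$ is an even integer. Finally, we give applications to generalized nonexpansive mappings and systems of variational inequalities.

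## 1. Introduction

Let $E$ be a real Banach space and $C\subset E$ a nonempty closed convex set. A mapping $T:C\to C$ with nonempty fixed-point set $\operatorname{Fix}(T)$ is *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ whenever $x\in C$ and $z\in\operatorname{Fix}(T)$. We call $I-T$ *demiclosed at zero* if $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$ imply $Tw=w$. We fix a mapping $j:E\to E^*$ such that
$$\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2,\qquad j(-x)=-j(x). \tag{1.1}$$
In a Hilbert space, $j$ is the identity.

Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the mixed equilibrium problem asks for $x\in C$ with
$$F(x,z)+\varphi(z)-\varphi(x)\ge0\quad\forall z\in C; \tag{1.2}$$
see Blum and Oettli [1]. In 2009, Moudafi [2] studied two coupled equilibrium problems in a Hilbert space, and Plubtieng and Sombut [3] added the function $\varphi$. We write their system in $E$ by placing $j$ as in the variational inequalities of Aoyama, Iiduka, and Takahashi [4]. For $r,\lambda>0$, one seeks $(x',y')\in C\times C$ such that
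$$\begin{cases}F_1(x',z)+\varphi(z)-\varphi(x')+\dfrac1r\langle x'-y',j(z-x')\rangle\ge0,&\forall z\in C,\\[2mm] F_2(y',z)+\varphi(z)-\varphi(y')+\dfrac1\lambda\langle y'-x',j(z-y')\rangle\ge0,&\forall z\in C.\end{cases}\tag{1.3}$$
Let $\Omega$ be the set of first components of solutions. For $T_1,T_2:C\to C$, put $\Gamma=\operatorname{Fix}(T_1)\cap\operatorname{Fix}(T_2)\cap\Omega$. Starting from $x_1\in C$, consider the scheme
$$\begin{gathered}u_n\in C,\quad F_2(u_n,z)+\varphi(z)-\varphi(u_n)+\frac1\lambda\langle u_n-x_n,j(z-u_n)\rangle\ge0\quad\forall z\in C,\\ y_n\in C,\quad F_1(y_n,z)+\varphi(z)-\varphi(y_n)+\frac1r\langle y_n-u_n,j(z-y_n)\rangle\ge0\quad\forall z\in C,\\ x_{n+1}=a_nx_n+(1-a_n)\big(b_nT_1y_n+(1-b_n)T_2y_n\big),\end{gathered}\tag{1.4}$$
where $\{a_n\},\{b_n\}\subset[a,b]\subset(0,1)$.

Building on Moudafi [5] and Kim [6], Wangkeeree and Boonman [7, Theorem 3.2] proved that, in a Hilbert space, $\{x_n\}$ converges weakly to a point of $\Gamma$. They assume that $\Gamma\ne\emptyset$, that each $T_i$ is quasi-nonexpansive with $I-T_i$ demiclosed at zero, and that the bifunctions satisfy the usual monotonicity, convexity, and semicontinuity conditions. Other Hilbert space results obtain strong convergence by anchoring [8], or weaken demiclosedness by means of auxiliary projections [9]. Both approaches change the iteration.

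On the other hand, for the unmodified Mann iteration in a uniformly convex space, it has been known since Dotson [10] that the weak cluster points are fixed points. The difficulty is to show that there is only one. The standard tool is Opial's condition [11], which is also assumed in the recent work [12]. It fails in $L^p[0,1]$ for $p\ne2$. Reich [13] replaced it by Fréchet differentiability of the norm, and García Falset et al. [14] by the Kadec–Klee property of $E^*$. Their arguments need nonexpansive or asymptotically nonexpansive mappings. To our knowledge, the quasi-nonexpansive case has not been decided in $L^p[0,1]$ for any $p\in(1,\infty)$ other than $2$, even for a single mapping.

In this paper, we decide it for all these exponents. We first prove the theorem of [7] in a class of spaces that contains the uniformly convex Opial spaces and all spaces with a uniformly analytic norm (Theorem 3.2). Outside Hilbert space, solvability of the first two lines of (1.4) is a hypothesis. Next, we determine the spaces $L^p(\mu;Y)$, with $1<p<\infty$ and $\mu$ having an atomless part, in which the theorem is true (Theorem 3.6). In $L^p[0,1]$ it holds for even integers $p$. For every other $p$ it fails, already for one continuous mapping. Finally, we give some applications.

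Our counterexample uses potentials of measures, whose dependence on the parity of $p$ is familiar from Rudin [15] and Gorin and Koldobskii [16]. We invert these potentials by a version of Calderón's reproducing formula [17]. The idea of following a curve with a slowly vanishing extra coordinate comes from Hundal [18].

## 2. Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $[u,v]$ for the segment joining $u$ and $v$. In a uniformly convex space, $P_K$ denotes the nearest point projection onto a nonempty closed convex set $K$.

**Lemma 2.1** (see [19]). *Let $E$ be uniformly convex and $R>0$. There is a continuous strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that, for $\|x\|,\|y\|\le R$ and $t\in[0,1]$,*
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)g(\|x-y\|).\tag{2.1}$$

**Lemma 2.2** (see [20, 21]). *Let $E$ be uniformly convex and $T:C\to C$. If $T$ is nonexpansive, then $I-T$ is demiclosed at zero. If $T$ is quasi-nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex.*

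We impose two conditions on a triple $(F,\varphi,r)$:

(B1) $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;

(B2) for each $x\in C$, there is $u\in C$ such that
$$F(u,z)+\varphi(z)-\varphi(u)+\frac1r\langle u-x,j(z-u)\rangle\ge0\quad\forall z\in C.\tag{2.2}$$

In a Hilbert space, both follow from the assumptions of [7]: $F$ is monotone, vanishes on the diagonal, is weakly upper semicontinuous in its first variable and convex and lower semicontinuous in its second, and $\varphi$ is convex and lower semicontinuous. See [1] and [7, Lemma 2.5].

The next lemma is the usual estimate for firmly nonexpansive mappings; compare Bruck and Reich [22].

**Lemma 2.3.** *Under (B1) and (B2), the point $u=:Sx$ in (2.2) is unique, and $S$ is nonexpansive. If $E$ is uniformly convex and $\|x-y\|\le R$, then*
$$\|Sx-Sy\|^2\le\|x-y\|^2-\tfrac12g\big(\|(x-y)-(Sx-Sy)\|\big).\tag{2.3}$$

*Proof.* Let $u$ and $v$ solve (2.2) for $x$ and $y$, respectively. Test the first inequality with $v$ and the second with $u$, and add. By (B1) and (1.1),
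$$\|u-v\|^2\le\langle x-y,j(u-v)\rangle.$$
This gives uniqueness and nonexpansiveness. Adding $\|u-v\|^2$ to both sides also gives $\|u-v\|\le\|\frac12(x-y)+\frac12(u-v)\|$. Now apply (2.1) with $t=1/2$. □

Let $S_1$ and $S_2$ be the mappings associated with $(F_1,\varphi,r)$ and $(F_2,\varphi,\lambda)$. Then (1.3) says that $x'=S_1y'$ and $y'=S_2x'$. Hence $\Omega=\operatorname{Fix}(S_1S_2)$.

Recall that $E$ satisfies *Opial's condition* if $x_n\rightharpoonup u$ implies $\liminf\|x_n-u\|<\liminf\|x_n-v\|$ for all $v\ne u$. We use three further notions. For analytic norms in renorming theory, see [23].

**Definition 2.4.**

(i) $E$ has the *segment property* if $u=v$ whenever $x_n\rightharpoonup u$, $x_n'\rightharpoonup v$, and, for each $z\in[u,v]$, the sequences $\|x_n-z\|$ and $\|x_n'-z\|$ converge to a common limit.

(ii) The norm is *uniformly analytic* if there are $\delta,M>0$ such that, for all unit vectors $x,h$, the function $s\mapsto\|x+sh\|$ on $(-\delta,\delta)$ extends holomorphically to the disc $|s|<\delta$, with modulus at most $M$.

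(iii) The norm is *polynomial of degree $p$* if $s\mapsto\|x+sh\|^p$ is a polynomial on $\mathbb R$ for all $x,h\in E$.

In (iii), the polynomials have degree at most $p$. If $E\ne\{0\}$, taking $x=0$ shows that $p$ is an even integer.

## 3. Main Results

In this section, we prove the convergence theorem and then determine its exact range among Lebesgue–Bochner spaces over measures with an atomless part. We begin with the lemma that replaces Opial's condition.

**Lemma 3.1.** *Let $E$ be a real Banach space.*

(i) *Opial's condition implies the segment property.*

(ii) *If the norm is uniformly analytic, then $E$ is uniformly convex and has the segment property.*

(iii) *Every polynomial norm is uniformly analytic.*

*Proof.* (i) If $u\ne v$ in Definition 2.4(i), Opial's condition gives the contradiction
$$\lim\|x_n-u\|<\lim\|x_n-v\|=\lim\|x_n'-v\|<\lim\|x_n'-u\|=\lim\|x_n-u\|.$$

(ii) Let $\{x_n\}$ and $\{h_n\}$ be bounded. The functions $s\mapsto\|x_n+sh_n\|$ are equi-Lipschitz, so along a subsequence they converge pointwise on $\mathbb R$ to a convex function $f$. We claim that
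$$f\text{ is real analytic near every }s_0\text{ with }f(s_0)>0.\tag{3.1}$$
Put $\rho_n=\|x_n+s_0h_n\|$. By homogeneity, the $n$th function extends holomorphically to the disc $\|h_n\||s-s_0|<\delta\rho_n$, with modulus at most $M\rho_n$. For large $n$, these extensions are uniformly bounded on a common disc about $s_0$. Montel's theorem gives (3.1).

If $E$ is not uniformly convex, there are unit vectors $v_n,v_n'$ with $\|v_n-v_n'\|\ge\varepsilon>0$ and $\|v_n+v_n'\|\to2$. A subsequential limit $f(s)=\lim\|v_n+s(v_n'-v_n)\|$ equals $1$ at $s=0,\frac12,1$. By convexity, $f=1$ on $[0,1]$ and $f\ge1$ everywhere. Thus $f\equiv1$ by (3.1), contrary to $f(s)\ge\varepsilon|s|-1$.

Now suppose that the segment property fails. After a translation and passage to subsequences, we have $x_n\rightharpoonup0$ and $x_n'\rightharpoonup h\ne0$, and the limits
$$f_0(s)=\lim\|x_n-sh\|,\qquad f_1(s)=\lim\|x_n'-sh\|$$
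exist on $\mathbb R$ and agree on $[0,1]$. If $f_0(s)=0$, then $x_n\to sh$, so $s=0$. Then $f_1(0)=0$, which is impossible because $h\ne0$. Hence $f_0>0$, and likewise $f_1>0$. By (3.1), $f_0=f_1$ on all of $\mathbb R$.

Let $h^*=j(h)/\|h\|$. This is a subgradient of the norm at $h$, and the norm is differentiable at $h$ along every line. Cauchy's estimates therefore give
$$\|h+w\|=\|h\|+\langle w,h^*\rangle+O(\|w\|^2)\quad\text{as }\|w\|\to0.$$
Consequently, $\|sh-x\|=s\|h\|-\langle x,h^*\rangle+O(1/s)$ as $s\to+\infty$, uniformly for $x$ in bounded sets. It follows that
$$f_0(s)=s\|h\|+O(1/s),\qquad f_1(s)=(s-1)\|h\|+O(1/s),$$
which contradicts $f_0=f_1$.

(iii) For unit vectors $x,h$, the polynomial $Q(s)=\|x+sh\|^p$ has degree at most $p$ and is bounded by $2^p$ on $[-1,1]$. Its coefficients are thus bounded in terms of $p$ alone. Since $Q(0)=1$, we have $|Q-1|<1/2$ on a complex disc whose radius depends only on $p$. The principal $p$th root of $Q$ is the required extension. □

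**Theorem 3.2.** *Let $E$ be a uniformly convex Banach space with the segment property; for instance, let $E$ have a uniformly analytic norm. Let $C\subset E$ be nonempty, closed, and convex, and let $(F_1,\varphi,r)$ and $(F_2,\varphi,\lambda)$ satisfy (B1) and (B2). Let $T_1,T_2:C\to C$ be quasi-nonexpansive, with each $I-T_i$ demiclosed at zero and $\Gamma\ne\emptyset$. Generate $\{x_n\}$, $\{y_n\}$, and $\{u_n\}$ by (1.4), where $\{a_n\},\{b_n\}\subset[a,b]\subset(0,1)$.*

*Then there is $\bar x\in\Gamma$ such that*
$$x_n\rightharpoonup\bar x,\qquad y_n\rightharpoonup\bar x,\qquad u_n\rightharpoonup\bar y:=S_2\bar x,$$
*and $(\bar x,\bar y)$ solves (1.3). If $E$ satisfies Opial's condition, then also $P_\Gamma x_n\to\bar x$.*

*Proof.* Let $z\in\Gamma$ and $z'=S_2z$, so that $z=S_1z'$. We have $u_n=S_2x_n$ and $y_n=S_1u_n$. Put $v_n=b_nT_1y_n+(1-b_n)T_2y_n$. Then
$$\|v_n-z\|\le\|y_n-z\|\le\|u_n-z'\|\le\|x_n-z\|,$$
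and therefore
$$\{\|x_n-z\|\}\text{ is nonincreasing for every }z\in\Gamma.\tag{3.2}$$

Take $g$ from Lemma 2.1 with $R=\|x_1-z\|+1$, and put
$$d_n=(x_n-z)-(u_n-z'),\qquad d_n'=(u_n-z')-(y_n-z).$$
By (2.3) and (2.1),
$$\begin{aligned}\|y_n-z\|^2&\le\|x_n-z\|^2-\tfrac12g(\|d_n\|)-\tfrac12g(\|d_n'\|),\\ \|v_n-z\|^2&\le\|y_n-z\|^2-b_n(1-b_n)g(\|T_1y_n-T_2y_n\|),\\ \|x_{n+1}-z\|^2&\le a_n\|x_n-z\|^2+(1-a_n)\|v_n-z\|^2-a_n(1-a_n)g(\|x_n-v_n\|).\end{aligned}$$
Combining these inequalities, we obtain
$$\begin{aligned}&\tfrac12a(1-b)^2\big[g(\|d_n\|)+g(\|d_n'\|)+g(\|T_1y_n-T_2y_n\|)+g(\|x_n-v_n\|)\big]\\&\qquad\le\|x_n-z\|^2-\|x_{n+1}-z\|^2.\end{aligned}$$
The right side tends to zero, so the four arguments of $g$ do as well. Since $x_n-y_n=d_n+d_n'$ and $\|T_iy_n-v_n\|\le\|T_1y_n-T_2y_n\|$, we conclude that
$$x_n-y_n\to0,\qquad y_n-T_iy_n\to0\quad(i=1,2),\qquad x_n-u_n\to z-S_2z.\tag{3.3}$$

Since $y_n=S_1S_2x_n$, (3.3), Lemma 2.2, and the demiclosedness hypothesis show that every weak cluster point of $\{x_n\}$ lies in $\Gamma$. Let $u,v$ be two such points. By Lemma 2.2, $[u,v]\subset\Gamma$. By (3.2), $\lim\|x_n-z\|$ exists for every $z\in[u,v]$, so the segment property gives $u=v$. As $E$ is reflexive, $x_n\rightharpoonup\bar x\in\Gamma$. The assertions about $y_n$ and $u_n$ follow from (3.3) with $z=\bar x$. The pair $(\bar x,\bar y)$ solves (1.3) because $\bar x\in\Omega$.

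Finally, assume Opial's condition and put $z_m=P_\Gamma x_m$. By that condition and (3.2),
$$\lim_n\|x_n-\bar x\|\le\lim_n\|x_n-z_m\|\le\|x_m-z_m\|\le\|x_m-\bar x\|.$$
Hence $\|x_m-z_m\|$ and $\|x_m-\bar x\|$ have the same limit. Since $(z_m+\bar x)/2\in\Gamma$, Lemma 2.1 with $R=\|x_1-\bar x\|+1$ gives
$$\tfrac12g(\|z_m-\bar x\|)\le\|x_m-\bar x\|^2-\|x_m-z_m\|^2\to0.$$
Thus $z_m\to\bar x$. □

When $E$ is a Hilbert space, Theorem 3.2 gives all of [7, Theorem 3.2].

We turn to the converse. For the rest of this section, $1<p<\infty$ and $Y\ne\{0\}$ is a real Banach space. Given $h\in Y$ and a finite signed measure $\sigma$ with finite $p$th moment on a finite-dimensional subspace of $Y$, put
$$U_\sigma(s)=\int\|x-sh\|^p\,d\sigma(x),\qquad s\in\mathbb R.$$
We call $\int x\,d\sigma(x)$ the mean of $\sigma$.

**Lemma 3.3.** *Let $y,h\in Y$, and suppose that $N(s)=\|y-sh\|^p$ is not a polynomial. Then there are $\varepsilon\in(0,1)$ and Borel probability measures $\nu_0,\nu_1$ on $V=\operatorname{span}\{y,h\}$, with finite $p$th moments and with means $0$ and $\varepsilon h$, such that $U_{\nu_0}=U_{\nu_1}>0$ on $[0,1]$.*

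*Proof.* We first show that every real $f\in C_c^\infty(\mathbb R)$ equals $U_\sigma$ for some $\sigma$ on $V$ with total mass zero and mean zero.

Write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$. The function $N$ is a tempered distribution and is not a polynomial, so $\hat N$ is not supported in $\{0\}$. Its support is symmetric because $N$ is real. Hence there is a complex-valued $\theta\in C_c^\infty(0,\infty)$ with
$$\langle\hat N,\theta\rangle=\int N(t)\hat\theta(t)\,dt=1.$$
Let $\psi$ be the Schwartz function with $\hat\psi(\xi)=\xi\theta(\xi)$. For $\alpha>0$, put
$$k_\alpha(\beta)=\int\frac1\alpha\,\psi\Big(\frac{\beta-t}{\alpha}\Big)f(t)\,dt,\qquad I(\alpha)=\int(1+\alpha+|\beta|)^p|k_\alpha(\beta)|\,d\beta.$$

The function $\hat k_\alpha(\xi)=\hat\psi(\alpha\xi)\hat f(\xi)$ vanishes for $\xi<c/\alpha$, where $c=\min\operatorname{supp}\theta>0$. For $\alpha\le1$, each derivative of its first factor is bounded independently of $\alpha$. Thus every Schwartz seminorm of $k_\alpha$, and hence also $I(\alpha)$, is $O(\alpha^m)$ as $\alpha\to0$, for every $m$. For $\alpha\ge1$, the inequality
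$$1+\alpha+|\beta|\le2\alpha\,(1+|\beta-t|/\alpha)(1+|t|)$$
gives $I(\alpha)=O(\alpha^p)$. Therefore
$$\int_0^\infty\alpha^{-p-2}I(\alpha)\,d\alpha<\infty.\tag{3.4}$$

Let $\sigma$ be the image of $2\alpha^{-p-2}\operatorname{Re}k_\alpha(\beta)\,d\alpha\,d\beta$ under $(\alpha,\beta)\mapsto\alpha y+\beta h$. By (3.4), $\sigma$ is finite with finite $p$th moment, and Fubini's theorem applies below. Since $\hat k_\alpha$ vanishes near zero, $\int k_\alpha(\beta)d\beta=\int\beta k_\alpha(\beta)d\beta=0$. So $\sigma$ has mass zero and mean zero.

Fix $s$ and define
$$\Theta_\alpha(\eta)=\frac1{2\pi}\,\eta\,\theta(\eta)\hat f(\eta/\alpha)e^{is\eta/\alpha}.$$
Fourier inversion gives $\alpha k_\alpha(s-\alpha t)=\hat\Theta_\alpha(t)$. Also, $\|\alpha y+\beta h-sh\|^p=\alpha^pN((s-\beta)/\alpha)$. Substituting $\beta=s-\alpha t$, we find
$$U_\sigma(s)=2\operatorname{Re}\int_0^\infty\langle\hat N,\Theta_\alpha\rangle\frac{d\alpha}{\alpha^2}.$$
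The functions $\Theta_\alpha$ have a common compact support. Each of their $C^m$ norms is bounded for $\alpha\ge1$ and is $O(\alpha^2)$ for $\alpha\le1$. We may therefore integrate inside the pairing. The substitution $\xi=\eta/\alpha$ gives
$$\int_0^\infty\Theta_\alpha(\eta)\frac{d\alpha}{\alpha^2}=\frac{\theta(\eta)}{2\pi}\int_0^\infty\hat f(\xi)e^{is\xi}d\xi.$$
As $f$ is real, it follows that
$$U_\sigma(s)=\frac1\pi\operatorname{Re}\int_0^\infty\hat f(\xi)e^{is\xi}d\xi=f(s).$$

Now choose a real $\phi\in C_c^\infty(\mathbb R)$ with $\int\phi=1$, and let $\sigma_0$ be the image of $-\phi'(\beta)d\beta$ under $\beta\mapsto\beta h$. It has mass zero and mean $h$, and $U_{\sigma_0}$ is smooth. Apply the first part to a function $f$ that agrees with $U_{\sigma_0}$ on $[0,1]$. Then $\sigma_0-\sigma$ has mass zero and mean $h$, and $U_{\sigma_0-\sigma}=0$ on $[0,1]$.

Let $\sigma_+$ and $\sigma_-$ be the positive and negative parts of $\sigma_0-\sigma$, and let $m$ be their common mass. Choose $\varepsilon\in(0,1)$ with $\varepsilon m<1$, and set
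$$\nu_0=\varepsilon\sigma_-+(1-\varepsilon m)\delta_w,\qquad\nu_1=\varepsilon\sigma_++(1-\varepsilon m)\delta_w,$$
where $w\in V$ is chosen so that $\nu_0$ has mean zero. Then $\nu_1$ has mean $\varepsilon h\ne0$, and $U_{\nu_0}=U_{\nu_1}$ on $[0,1]$. A common zero $s$ would force $\nu_0=\nu_1=\delta_{sh}$, which is impossible. □

We say that a measure $\mu$ has an *atomless part* if some set of finite positive measure contains no atom. Split such a set into disjoint sets $D_1,D_2$ of positive measure. Multiplying $\mu$ by a constant only rescales the norm of $L^p(\mu;Y)$, so we assume that $\mu(D_1)=1$.

**Lemma 3.4.** *Let $E=L^p(\mu;Y)$, with $\mu$ as above, and let $h\in Y\setminus\{0\}$. Let $\nu_0,\nu_1$ be Borel probability measures with finite $p$th moments on a finite-dimensional subspace $V\ni h$ of $Y$. Suppose that their means are $m_0h$ and $m_1h$, where $0\le m_0\le m_1\le1$, and that $U:=U_{\nu_0}=U_{\nu_1}>0$ on $[0,1]$. Put $e_0=h\mathbf 1_{D_1}$ and $K=[0,e_0]$. Then, for every $\Lambda\ge1$, there is a sequence $\{x_n\}$ in $E$ such that*

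(i) *$\|x_n+\Lambda(x_{n+1}-x_n)-z\|<\|x_n-z\|$ for all $n$ and all $z\in K$;*

(ii) *$\|x_n-se_0\|^p$ decreases strictly to $U(s)$ for every $s\in[0,1]$;*

(iii) *the weak cluster points of $\{x_n\}$ lie in $[m_0e_0,m_1e_0]$ and include both endpoints.*

*Proof.* We first construct a chain of curves along which the distance to every point of $K$ decreases.

On the atomless probability space $D_1$, choose mutually independent random variables $X_1,\omega_1,X_2,\omega_2,\dots$. Here $\omega_k$ is uniform on $[0,1]$, and $X_k$ has law $\nu_0$ for odd $k$ and $\nu_1$ for even $k$. Functions on $D_1$ are extended by zero. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$Z_k(t)=X_k+\chi\big(2^k(t-\omega_k)\big)(X_{k+1}-X_k),\qquad t\in\mathbb R.\tag{3.5}$$
Since $\chi''$ is bounded, $Z_k$ is a $C^1$ curve in $E$. Moreover, $Z_k(0)=X_k$ and $Z_k(2)=X_{k+1}$.

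For $\tau,s\in[0,1]$, put
$$Q_k(\tau,s)=\mathbb E\|(1-\tau)X_k+\tau X_{k+1}-sh\|^p.$$
This function is continuous, and $Q_k(0,s)=Q_k(1,s)=U(s)$. By convexity, $0\le Q_k(\tau,s)\le U(s)\le M$, where $M=\max_{[0,1]}U$. By independence,
$$\|Z_k(t)-se_0\|^p=\int_{t-1}^tQ_k\big(\chi(2^kv),s\big)\,dv.$$
The derivative in $t$ is
$$Q_k\big(\chi(2^kt),s\big)-Q_k\big(\chi(2^k(t-1)),s\big).$$
It is always at most $M$. It is nonpositive for $t\notin(1,1+2^{-k})$, because the subtracted term then equals $U(s)$.

Choose a continuous $\kappa_k:\mathbb R\to(0,\infty)$ with $\kappa_k>M$ on $[1,1+2^{-k}]$ and $\int_0^2\kappa_k\le2^{1-k}M$. Let $e\in E$ be a unit vector supported on $D_2$, and put
$$c_k(t)=\Big(\int_t^2\kappa_k+\sum_{i>k}\int_0^2\kappa_i\Big)^{1/p},\qquad\gamma_k(t)=Z_k(t)+c_k(t)e.$$
The curve $\gamma_k$ is $C^1$ on a neighborhood of $[0,2]$. We have $\gamma_k(2)=\gamma_{k+1}(0)$ and $\max_{[0,2]}c_k\to0$. The supports being disjoint, $\|\gamma_k(t)-z\|^p=\|Z_k(t)-z\|^p+c_k(t)^p$ for $z\in K$. Hence
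$$\frac d{dt}\|\gamma_k(t)-z\|^p<0\qquad(t\in[0,2],\ z\in K).\tag{3.6}$$

Next, we discretize. Fix $k$ and write $\gamma=\gamma_k$. We claim that, for all sufficiently small $\tau>0$,
$$\|\gamma(t)+\Lambda(\gamma(t+\tau)-\gamma(t))-z\|<\|\gamma(t)-z\|\qquad(t\in[0,2-\tau],\ z\in K).\tag{3.7}$$
Otherwise, (3.7) fails along sequences $\tau_i\to0$, $t_i\to t$, and $z_i\to z$. The vectors $v_i=(\gamma(t_i+\tau_i)-\gamma(t_i))/\tau_i$ converge to $\gamma'(t)$. By convexity of the norm,
$$\|\gamma(t_i)+\rho v_i-z_i\|\ge\|\gamma(t_i)-z_i\|\quad\text{for all }\rho\ge\Lambda\tau_i.$$
In the limit, $\|\gamma(t)+\rho\gamma'(t)-z\|\ge\|\gamma(t)-z\|$ for every $\rho>0$. Since $\gamma(t+\rho)=\gamma(t)+\rho\gamma'(t)+o(\rho)$, this contradicts (3.6).

For each $k$, divide $[0,2]$ into equal steps for which (3.7) holds. List the resulting points of $\gamma_1,\gamma_2,\dots$ in order, counting shared endpoints once, and call the list $\{x_n\}$. Then (i) holds. Assertion (ii) follows from (3.6) and the identity $\|\gamma_k(0)-se_0\|^p=U(s)+c_k(0)^p$.

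Finally, we identify the weak cluster points. By independence, $\mathbb EZ_k(t)=s_k(t)h$ with $s_k(t)\in[m_0,m_1]$. The vectors $Z_k(t)-s_k(t)e_0$ have mean zero. They form a bounded subset of $L^p(D_1,\mathcal F;V)$, where $\mathcal F$ is generated by all the chosen random variables. The dual of this space is $L^{p/(p-1)}(D_1,\mathcal F;V^*)$, in which the functions of finitely many of the variables are dense. For large $k$, such a function is independent of $Z_k(t)$ and so annihilates $Z_k(t)-s_k(t)e_0$. Hence
$$\gamma_k(t)-s_k(t)e_0\rightharpoonup0\quad\text{as }k\to\infty,\text{ uniformly for }t\in[0,2].$$
Since $s_k(0)$ alternates between $m_0$ and $m_1$, (iii) follows. □

**Lemma 3.5.** *Let $\{a_n\}\subset[a,b]\subset(0,1)$, and take $\{x_n\}$ from Lemma 3.4 with $\Lambda=1/(1-b)$. There is a continuous quasi-nonexpansive mapping $T:E\to E$ such that $\operatorname{Fix}(T)=K$, $I-T$ is demiclosed at zero, and*
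$$x_{n+1}=a_nx_n+(1-a_n)Tx_n\quad\forall n.\tag{3.8}$$

*Proof.* Put $w_n=x_n+(x_{n+1}-x_n)/(1-a_n)$. By Lemma 3.4(i), convexity of the norm, and compactness of $K$,
$$\eta_n:=\min_{z\in K}\big(\|x_n-z\|-\|w_n-z\|\big)>0.$$
Clearly $\eta_n\le\operatorname{dist}(x_n,K)$. By Lemma 3.4(ii), the points $x_n$ are distinct and $\inf_n\operatorname{dist}(x_n,K)>0$. Their weak cluster points lie in $K$, so they have no norm cluster point. We can thus choose $0<\rho_n\le\min\{\eta_n/3,1/n\}$ so that the closed balls $B_n$ with centers $x_n$ and radii $\rho_n$ are pairwise disjoint. These balls miss $K$ and form a locally finite family.

Choose $\ell\in E^*$ with $\ell(e_0)=1$ and $\|\ell\|=1/\|e_0\|$. Then
$$Rx=\min\{1,\max\{0,\ell(x)\}\}\,e_0$$
is a nonexpansive retraction onto $K$. Define $Tx=Rx$ outside the balls, and
$$Tx=\Big(1-\frac{\|x-x_n\|}{\rho_n}\Big)w_n+\frac{\|x-x_n\|}{\rho_n}Rx\qquad(x\in B_n).$$
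Then $T$ is continuous and $Tx_n=w_n$, which is (3.8).

For $x\in B_n$ and $z\in K$, we have $\|w_n-z\|\le\|x_n-z\|-\eta_n\le\|x-z\|$. It follows that $\|Tx-z\|\le\|x-z\|$ for all $x\in E$ and $z\in K$.

Now let $x\in B_n$ and $z=Rx_n$. Then $\|Rx-z\|\le\eta_n/3\le\|x_n-z\|-2\eta_n/3$, and so
$$\|Tx-z\|\le\|x_n-z\|-2\eta_n/3\le\|x-z\|-\eta_n/3.$$
Thus $\|x-Tx\|\ge\eta_n/3$ on $B_n$. Therefore $\operatorname{Fix}(T)=K$, and $T$ is quasi-nonexpansive.

Suppose that $v_i\rightharpoonup v$ and $v_i-Tv_i\to0$. If infinitely many $v_i$ lie outside all the balls, their distances to $K$ tend to zero, so $v\in K$. Otherwise, $v_i\in B_{n_i}$ for large $i$, and the lower bound on each ball forces $n_i\to\infty$. Then $x_{n_i}\rightharpoonup v$, and again $v\in K$. □

We say that *the convergence theorem holds in $E$* if (1.4) produces a sequence $\{x_n\}$ converging weakly to a point of $\Gamma$ for every choice of the set, bifunctions, function $\varphi$, mappings, parameters, and starting point allowed in Theorem 3.2.

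**Theorem 3.6.** *Let $1<p<\infty$, let $Y\ne\{0\}$ be a real Banach space, and let $\mu$ have an atomless part. For $E=L^p(\mu;Y)$, the following are equivalent:*

(i) *the convergence theorem holds in $E$;*

(ii) *$p$ is an even integer and the norm of $Y$ is polynomial of degree $p$;*

(iii) *the norm of $E$ is uniformly analytic;*

(iv) *$E$ is uniformly convex and has the segment property.*

*If these conditions fail, then for any prescribed $\{a_n\},\{b_n\}\subset[a,b]\subset(0,1)$ there are data as in Theorem 3.2 for which $\{x_n\}$ has two distinct weak cluster points. One may take $C=E$, $F_1=F_2=0$, $\varphi=0$, and $T_1=T_2$ continuous, with a segment as fixed-point set.*

*Proof.* Assume (ii), and let $L_0,\dots,L_p$ be the Lagrange polynomials for the nodes $0,\dots,p$. For $x,h\in E$, we have pointwise
$$\|x(\omega)+sh(\omega)\|_Y^p=\sum_{i=0}^pL_i(s)\|x(\omega)+ih(\omega)\|_Y^p.$$
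Integrating shows that the norm of $E$ is polynomial. Lemma 3.1 now gives (ii)⇒(iii)⇒(iv), and Theorem 3.2 gives (iv)⇒(i).

If (ii) fails, some function $s\mapsto\|y-sh\|_Y^p$ is not a polynomial. Apply Lemma 3.3, then Lemma 3.4 with $m_0=0$ and $m_1=\varepsilon$, and then Lemma 3.5. Take $C=E$, $F_1=F_2=0$, $\varphi=0$, and $T_1=T_2=T$. Conditions (B1) and (B2) hold with $S_1=S_2=I$, we have $\Gamma=K$, and (1.4) becomes (3.8). Both $0$ and $\varepsilon e_0$ are weak cluster points of $\{x_n\}$. This proves (i)⇒(ii) and the last assertion. □

The choice $Y=\mathbb R$ yields a complete answer for Lebesgue spaces.

**Corollary 3.7.** *Let $\mu$ be $\sigma$-finite and $1<p<\infty$. The convergence theorem holds in $L^p(\mu)$ if and only if $\mu$ is purely atomic or $p$ is an even integer.*

*Proof.* If $\mu$ is purely atomic, $L^p(\mu)$ is isometric to a subspace of $\ell^p$, which is uniformly convex and satisfies Opial's condition. Otherwise, apply Theorem 3.6. □

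Since $L^p$ is uniformly convex and uniformly smooth, it follows that Reich's theorem [13] does not extend to continuous quasi-nonexpansive mappings with $I-T$ demiclosed at zero. The choice $Y=L^q[0,1]$ gives the next result.

**Corollary 3.8.** *Let $1<p,q<\infty$. The convergence theorem holds in $L^p([0,1];L^q[0,1])$ if and only if $q$ is an even integer and $p$ is an integer multiple of $q$.*

*Proof.* Under these conditions, $\|y+sh\|_q^p$ is an integer power of a polynomial. Conversely, condition (ii) of Theorem 3.6 implies that $p$ is an integer and that $Q(s)=(1+|s|^q)^{p/q}$ is a polynomial. As $Q(s)-1\sim(p/q)|s|^q$ at zero, $q$ is an even integer. The complex roots of $1+s^q$ are simple, so $Q^q=(1+s^q)^p$ forces $q$ to divide $p$. □

**Remark 3.9.** The last assertion of Theorem 3.2 can fail without Opial's condition. In Lemmas 3.4 and 3.5, take $p=4$, $Y=\mathbb R$, $h=1$, and $\nu_0=\nu_1=\frac23\delta_{-1}+\frac13\delta_2$. Then $x_n\rightharpoonup0$. Since $U'(0)=-8$, we have $\lim\operatorname{dist}(x_n,K)^4<U(0)=\lim\|x_n\|^4$. Hence $P_Kx_n$ does not converge to $0$.

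We do not know whether the segment property is necessary for the convergence theorem in an arbitrary uniformly convex space.

## 4. Applications

In this section, we list further spaces covered by Theorem 3.2 and apply the theorem to mappings for which demiclosedness is automatic.

**Example 4.1.** Let $p$ be an even integer. The usual norms of the following spaces, regarded as real spaces, are polynomial of degree $p$:

(i) $L^p(\mu;H)$, where $H$ is a Hilbert space, and all its closed subspaces;

(ii) the Sobolev spaces $W^{m,p}$, with $\|u\|^p=\sum_{|\alpha|\le m}\|\partial^\alpha u\|_p^p$;

(iii) the noncommutative $L^p$ spaces of a faithful normal semifinite trace $\tau$, with $\|x\|^p=\tau((x^*x)^{p/2})$.

**Definition 4.2** (see [24]). A mapping $T:C\to C$ satisfies *condition (E)* if, for some $\kappa\ge1$,
$$\|x-Ty\|\le\kappa\|x-Tx\|+\|x-y\|\quad\forall x,y\in C.\tag{4.1}$$

This class contains the nonexpansive mappings and the mappings with Suzuki's condition (C), whose weak convergence theorem in [25] assumes Opial's condition. The next lemma follows by Browder's classical argument [20], which we include for completeness.

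**Lemma 4.3.** *Let $E$ be uniformly convex and let $T:C\to C$ satisfy condition (E). Then $I-T$ is demiclosed at zero. If $T$ has a fixed point, it is quasi-nonexpansive.*

*Proof.* For the second assertion, take $x\in\operatorname{Fix}(T)$ in (4.1). For the first, let $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$. Let $B$ be the convex hull of $\{w_n\}$, let $D$ be its diameter, and put $A_\varepsilon=\{x\in B:\|x-Tx\|\le\varepsilon\}$.

We claim that, for each $\varepsilon>0$, there is $\delta\in(0,\varepsilon)$ with $[x,x']\subset A_\varepsilon$ for all $x,x'\in A_\delta$. Let $m=(1-t)x+tx'$, $d=\|x-x'\|$, $\delta\le1$, and $\eta\in(0,1/2)$. If $\min\{t,1-t\}\le\eta$, then (4.1) gives $\|Tm-m\|\le\kappa\delta+2\eta D$. Otherwise, the vectors
$$v=\frac{Tm-x}{t},\qquad v'=\frac{x'-Tm}{1-t}$$
have norms at most $d+\kappa\delta/\eta$. They satisfy $tv+(1-t)v'=x'-x$ and $t(1-t)(v-v')=Tm-m$. Lemma 2.1 with $R=D+\kappa/\eta$ gives
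$$\eta^2g(\|Tm-m\|)\le(d+\kappa\delta/\eta)^2-d^2.$$
Choosing first $\eta$ and then $\delta$ small proves the claim.

Put $\varepsilon_0=\varepsilon$, obtain $\varepsilon_k$ from $\varepsilon_{k-1}$ by the claim, and choose a subsequence with $w_{n_k}\in A_{\varepsilon_k}$. Downward induction on $k$ gives $\operatorname{conv}\{w_{n_k},\dots,w_{n_l}\}\subset A_{\varepsilon_{k-1}}$. By Mazur's theorem, $w$ is in the norm closure of $A_\varepsilon$. For $x\in A_\varepsilon$, (4.1) gives $\|w-Tw\|\le2\|w-x\|+\kappa\varepsilon$. Since $\varepsilon$ is arbitrary, $Tw=w$. □

Combining Lemmas 3.1 and 4.3 with Theorem 3.2, we obtain the following.

**Theorem 4.4.** *Let $E$ be a Banach space with a uniformly analytic norm, and let $C\subset E$ be nonempty, closed, and convex. Let $(F_1,\varphi,r)$ and $(F_2,\varphi,\lambda)$ satisfy (B1) and (B2). Let $T_1,T_2:C\to C$ satisfy condition (E), with $\Gamma\ne\emptyset$. If $\{a_n\},\{b_n\}\subset[a,b]\subset(0,1)$, then the sequence $\{x_n\}$ in (1.4) converges weakly to some $\bar x\in\Gamma$, and $(\bar x,S_2\bar x)$ solves (1.3).*

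We close with a case outside Hilbert space in which (B2) can be verified directly. A mapping $A:C\to E$ is *accretive* if $\langle Ax-Ay,j(x-y)\rangle\ge0$ for all $x,y\in C$.

**Corollary 4.5.** *Let $p$ be an even integer, let $C$ be a nonempty order interval in $L^p(\mu)$, and let $\Pi$ be the pointwise truncation onto $C$. Let $A_1,A_2:C\to L^p(\mu)$ be accretive and $L$-Lipschitz, and let $0<r,\lambda<1/L$. Put $F_i(x,z)=\langle A_ix,j(z-x)\rangle$ and $\varphi=0$. Suppose that $T_1,T_2:C\to C$ satisfy condition (E) and that $\Gamma\ne\emptyset$. Then, for $x_1\in C$ and $\{a_n\},\{b_n\}\subset[a,b]\subset(0,1)$, the scheme*
$$\begin{gathered}u_n=\Pi(x_n-\lambda A_2u_n),\qquad y_n=\Pi(u_n-rA_1y_n),\\ x_{n+1}=a_nx_n+(1-a_n)\big(b_nT_1y_n+(1-b_n)T_2y_n\big)\end{gathered}$$
*is well defined, and $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof.* Accretivity gives (B1). For $x\in C$, the mapping $u\mapsto\Pi(x-rA_1u)$ is a strict contraction of $C$. Its fixed point satisfies $(u-x+rA_1u)(z-u)\ge0$ almost everywhere, for each $z\in C$. The function $j(z-u)$ has the same sign as $z-u$, so integration gives (2.2). The same argument applies to $A_2$ and $\lambda$. The conclusion follows from Theorem 4.4. □

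## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] A. Moudafi, "From alternating minimization algorithms and systems of variational inequalities to equilibrium problems," *Communications on Applied Nonlinear Analysis*, vol. 16, no. 3, pp. 31–35, 2009.

[3] S. Plubtieng and K. Sombut, "Weak convergence theorems for a system of mixed equilibrium problems and nonspreading mappings in a Hilbert space," *Journal of Inequalities and Applications*, Article ID 246237, 2010.

[4] K. Aoyama, H. Iiduka, and W. Takahashi, "Weak convergence of an iterative sequence for accretive operators in Banach spaces," *Fixed Point Theory and Applications*, Article ID 35390, 2006.

[5] A. Moudafi, "Krasnoselski-Mann iteration for hierarchical fixed-point problems," *Inverse Problems*, vol. 23, pp. 1635–1640, 2007.

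[6] G. E. Kim, "Weak and strong convergence theorems of quasi-nonexpansive mappings in a Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 152, pp. 727–738, 2012.

[7] R. Wangkeeree and P. Boonman, "The system of mixed equilibrium problems for quasi-nonexpansive mappings in Hilbert spaces," *Journal of Applied Mathematics*, Article ID 282094, 2012.

[8] K. Aoyama and S. Iemoto, "Parallel methods for quasinonexpansive mappings in a Hilbert space," arXiv:2409.03242, 2024.

[9] H. H. Bauschke, J. Chen, and X. Wang, "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition," arXiv:1211.1639, 2012.

[10] W. G. Dotson Jr., "On the Mann iterative process," *Transactions of the American Mathematical Society*, vol. 149, pp. 65–73, 1970.

[11] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

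[12] T. P. Wihler, "Weakly convergent fixed point iterations for weakly sequentially non-expansive mappings," arXiv:2604.20471, 2026.

[13] S. Reich, "Weak convergence theorems for nonexpansive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 67, pp. 274–276, 1979.

[14] J. García Falset, W. Kaczor, T. Kuczumow, and S. Reich, "Weak convergence theorems for asymptotically nonexpansive mappings and semigroups," *Nonlinear Analysis*, vol. 43, pp. 377–401, 2001.

[15] W. Rudin, "$L^p$-isometries and equimeasurability," *Indiana University Mathematics Journal*, vol. 25, pp. 215–228, 1976.

[16] E. A. Gorin and A. L. Koldobskii, "On potentials of measures in Banach spaces," *Siberian Mathematical Journal*, vol. 28, 1987.

[17] A. P. Calderón, "Intermediate spaces and interpolation, the complex method," *Studia Mathematica*, vol. 24, pp. 113–190, 1964.

[18] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

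[19] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[20] F. E. Browder, "Semicontractive and semiaccretive nonlinear mappings in Banach spaces," *Bulletin of the American Mathematical Society*, vol. 74, pp. 660–665, 1968.

[21] W. G. Dotson Jr., "Fixed points of quasi-nonexpansive mappings," *Journal of the Australian Mathematical Society*, vol. 13, pp. 167–170, 1972.

[22] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[23] R. Deville, V. Fonf, and P. Hájek, "Analytic and $C^k$ approximations of norms in separable Banach spaces," *Studia Mathematica*, vol. 120, pp. 61–74, 1996.

[24] J. García-Falset, E. Llorens-Fuster, and T. Suzuki, "Fixed point theory for a class of generalized nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 375, pp. 185–195, 2011.

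[25] T. Suzuki, "Fixed point theorems and convergence theorems for some generalized nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 340, pp. 1088–1095, 2008.
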